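# FROM GAME VALUE TO IMITATION GAP: A SHORT PROOF FOR DIFFUSION-GUIDED ADVERSARIAL IMITATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main guarantee of Diffusion-Guided Adversarial Imitation Learning (DGAIL) says that a policy's game value bounds its diffusion Fisher divergence from the expert, and hence its imitation gap under every bounded cost. The existing proof uses reverse-time stochastic differential equations, Girsanov's theorem, a mixing theorem, and a self-bounding variance argument. We give a self-contained proof that uses none of these. We differentiate one log-likelihood ratio along an explicit smooth path, and then apply Cauchy–Schwarz once. The argument needs no Lipschitz assumption on the scores, improves the constants, and replaces the mixing error $O((m+d)e^{-T})$ by $2m/(e^{2T}-1)$. Like the original proof, it requires the training divergence to control the score discrepancy integrated over diffusion time. This is automatic for the continuous-time objective, and we show by example that it cannot be omitted on a unit-spaced grid.

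## 1 INTRODUCTION

Imitation learning fits a policy to expert demonstrations and is judged by a cost that the learner never observes. Adversarial methods (Ho & Ermon, 2016) train the policy against a discriminator, so their analysis must explain why a small game value forces a small cost gap. DGAIL (Anonymous, 2026) does this for a vector-field discriminator, in two stages. First, the game value certifies a bound on the diffusion Fisher divergence (DGAIL Theorem 2 and Corollary 1). Second, that divergence bounds the imitation gap at a rate that adapts to the variance of the expert's cost (DGAIL Theorem 3).

Most of the work lies in the second stage. Its proof constructs two reverse diffusions and compares their path measures. One of them starts from the wrong distribution, so its endpoint must then be compared with the expert through convergence to the Gaussian. Finally, two coupled moment estimates and a quadratic inequality turn a Hellinger bound into a cost bound.

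In this paper, we prove both stages by elementary calculus. The theorem concerns only marginal distributions, so we may realize the noisy learner state as $X_t=\alpha_tX+\sigma_tZ$ with a single Gaussian vector $Z$. The ordinary chain rule then applies, and the integration by parts that evaluates the game also evaluates the derivative of the relative entropy. To pass to costs, we expand the learner's density around the square root of the expert's. Only the expert's variance appears in this expansion, so there is no learner variance to eliminate.

## 2 RELATED WORK

**Score-based imitation.** Wu et al. (2025) derive variance-dependent imitation bounds from a time-averaged score discrepancy, using reverse-diffusion estimates from sampling theory (Chen et al., 2023). Anonymous (2026) follows the same route. The variational form of the Fisher divergence rests on the integration by parts of Hyvärinen (2005) and appears in work on Stein critics (Hu et al., 2018; Grathwohl et al., 2020). Our proof of the certificate condenses the algebra of Anonymous (2026). The change of method is in the imitation bound.

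**Entropy along Gaussian noising.** The fact that relative entropy decreases at the rate of the relative Fisher information is the relative de Bruijn identity (Lyu, 2009; Verdú, 2010). Song et al. (2021) use it for diffusion models. Closest to our setting, Luo et al. (2026) give its Ornstein–Uhlenbeck form under finite second moments, together with a Gaussian-channel bound. We prove what we need directly. Differentiating along a sample path is the device that Han & Song (2014) use for the classical de Bruijn identity.

**Variance-dependent comparison of means.** Wang et al. (2024a) bound a difference of means by a variance term and a Hellinger-type distance, and Wang et al. (2024b) give a simplified proof. That proof, like the one in Anonymous (2026), needs a separate estimate comparing second moments under the two distributions. We avoid it with a square-root expansion familiar from Le Cam's differentiability in quadratic mean (see Pollard, 1997). We claim no novelty for these individual identities. Our contribution is the shorter proof that they give together.

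## 3 PRELIMINARIES

### 3.1 OCCUPANCIES AND THEIR DIFFUSIONS

A policy $\pi$ in an episodic Markov decision process has a time-averaged state distribution $\rho_\pi$ on $\mathcal S\subseteq\mathbb R^d$. The expert $\pi_E$ has occupancy $\rho_E$. For a distribution $\rho$ and $t>0$, let $\rho_t$ be the smooth positive density of

$$X_t=\alpha_tX+\sigma_tZ,\qquad \alpha_t=e^{-t},\quad \sigma_t^2=1-e^{-2t},\tag{1}$$

where $X\sim\rho$ and $Z\sim\mathcal N(0,\mathrm{Id})$ are independent. This is the schedule under which DGAIL Theorem 3 is proved. Our proof of the certificate does not depend on the schedule.

### 3.2 SCORES AND THE FISHER DIVERGENCE

Write $s_\pi=\nabla\log\rho_{\pi,t}$ and $s_E=\nabla\log\rho_{E,t}$, and put $f_\pi^\star=s_E-s_\pi$. Let $\mu$ be the distribution of the training noise level on $(0,T]$. For time-dependent vector fields, define

$$\langle f,g\rangle_\pi=\int\mathbb E_{\rho_{\pi,t}}[f\cdot g]\,\mu(dt),$$

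with norm $\|\cdot\|_\pi$. The discrepancy at level $t$ and the diffusion Fisher divergence are

$$I_\pi(t)=\mathbb E_{\rho_{\pi,t}}|f_\pi^\star|^2,\qquad D_F(\pi)=\int I_\pi(t)\,\mu(dt)=\|f_\pi^\star\|_\pi^2.$$

Anonymous (2026) takes $\mu$ uniform on $(0,T]$ in its equation 9, and uniform on $\{1,\dots,T\}$ in its equation 19.

We use one integration-by-parts formula. Let $r$ be a smooth positive density and $f$ a locally Lipschitz vector field, with $f,\nabla\log r\in L^2(r)$ and $\nabla\cdot f\in L^1(r)$. Then

$$\mathbb E_r[\nabla\cdot f]=-\mathbb E_r[f\cdot\nabla\log r].\tag{2}$$

Indeed, $\int\nabla\cdot(\chi(x/n)\,rf)\,dx=0$ for a smooth compactly supported $\chi$ equal to $1$ near the origin. The term containing $\nabla\chi$ is $O(\mathbb E_r|f|/n)$, and dominated convergence gives (2) as $n\to\infty$.

### 3.3 THE GAME AND ITS ERROR TERMS

Given a pre-trained score $s_\psi$ and a class $\mathcal F$ of vector fields, the payoff and the game value are

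$$\mathcal J_\psi(\pi,f)=\int\mathbb E_{\rho_{\pi,t}}\big[2f\cdot s_\psi+2\nabla\cdot f-|f|^2\big]\,\mu(dt),\qquad G_\psi(\pi)=\sup_{f\in\mathcal F}\mathcal J_\psi(\pi,f).$$

As in Anonymous (2026), we assume at the policies considered that (2) applies to each $f\in\mathcal F$ at each noise level, and that the following are finite:

$$\epsilon_{\rm score}(\pi)=\|s_\psi-s_E\|_\pi,\qquad \epsilon_{\mathcal F}(\pi)=\inf_{f\in\mathcal F}\|f-f_\pi^\star\|_\pi,\qquad B_f(\pi)=\sup_{f\in\mathcal F}\|f\|_\pi.$$

The attained value $\widetilde G_{\psi,M}$ replaces $\nabla\cdot f$ by Hutchinson's estimate $M^{-1}\sum_{j=1}^M\xi_j^\top(\nabla f)\xi_j$, with independent standard Gaussian probes $\xi_j$. The DGAIL theorems are stated in terms of a bound $\epsilon_{\rm H}=\epsilon_{\rm H}(M,\delta)$ on the resulting error, uniform over $\mathcal F$. Thus, on an event of probability at least $1-\delta$,

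$$|\widetilde G_{\psi,M}(\pi)-G_\psi(\pi)|\le\epsilon_{\rm H}\tag{3}$$

at the policies considered. Our results hold on this event, for any such $\epsilon_{\rm H}$. Remark 1 gives an explicit choice.

## 4 THEORETICAL ANALYSIS

We state (i) the certificate (Thm. 1), (ii) its consequence for the learned policy (Cor. 1), and (iii) the imitation bound (Thm. 2). They correspond to DGAIL Theorem 2, Corollary 1 and Theorem 3, respectively.

### 4.1 FROM THE GAME VALUE TO THE DIVERGENCE

**Theorem 1.** *For every policy $\pi$, with probability at least $1-\delta$,*

$$D_F(\pi)\le\widetilde G_{\psi,M}(\pi)+2B_f(\pi)\epsilon_{\rm score}(\pi)+\epsilon_{\mathcal F}(\pi)^2+\epsilon_{\rm H}.$$

**Corollary 1.** *Let $\hat\pi\in\Pi$ have optimization error $\epsilon_{\rm opt}=\widetilde G_{\psi,M}(\hat\pi)-\inf_{\pi\in\Pi}\widetilde G_{\psi,M}(\pi)$. Set $A=\epsilon_{\rm score}(\pi_E)^2$ if $\pi_E\in\Pi$, and $A=\inf_{\pi\in\Pi}\{2D_F(\pi)+2\epsilon_{\rm score}(\pi)^2\}$ otherwise. With probability at least $1-\delta$,*

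$$D_F(\hat\pi)\le\epsilon_{\rm DGAIL}:=A+2B_f(\hat\pi)\epsilon_{\rm score}(\hat\pi)+\epsilon_{\mathcal F}(\hat\pi)^2+2\epsilon_{\rm H}+\epsilon_{\rm opt}.$$

Both are proved in Appendix A.

### 4.2 FROM THE DIVERGENCE TO THE IMITATION GAP

Let $\kappa$ be a constant such that

$$\int_0^T I_{\hat\pi}(t)\,dt\le\kappa\,T\,D_F(\hat\pi).\tag{4}$$

For the continuous-time objective, $\kappa=1$ by definition. For the grid objective, (4) writes out the convention of Anonymous (2026, Appendix D.1), which absorbs the difference between the sum and the integral into its constants and then computes with $\kappa=1$.

**Theorem 2.** *Suppose that $\rho_{\hat\pi}$ and $\rho_E$ have second moments at most $m$, and put*

$$\epsilon_{\rm occ}=\kappa\,T\,\epsilon_{\rm DGAIL}+\frac{2m}{e^{2T}-1}.$$

*With probability at least $1-\delta$, every measurable cost $c:\mathcal S\to[0,C_{\max}]$ satisfies*

$$\big|\mathbb E_{\rho_{\hat\pi}}[c]-\mathbb E_{\rho_E}[c]\big|\le\min\Big\{C_{\max},\ 2\sqrt{\mathrm{Var}_{\rho_E}(c)\,\epsilon_{\rm occ}}+C_{\max}\,\epsilon_{\rm occ}\Big\}.\tag{5}$$

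The proof is in Appendix B.

For every horizon $T\ge1$, we have $2m/(e^{2T}-1)=me^{-T}/\sinh T\le me^{-T}$. Theorem 2 therefore implies DGAIL Theorem 3 under that paper's convention. The two compare as follows at $\kappa=1$.

| | Anonymous (2026) | This paper |
|---|---|---|
| Scores to distributions | Reverse SDEs, Girsanov, data processing | Chain rule and (2) |
| Terminal error | Mixing theorem, two triangle inequalities | Jensen's inequality |
| Distributions to costs | Two moment estimates, a quadratic inequality | One Cauchy–Schwarz step |
| Lipschitz scores | Assumed | Not needed |
| $C_{\rm diff}$ | $2T$ | $T$ |
| $\epsilon_{\rm mix}$ | $O((m+d)e^{-T})$ | $2m/(e^{2T}-1)$ |
| $(c_1,c_2)$ | $(2,2)$ | $(2,1)$ |

### 4.3 THE ROLE OF THE TIME GRID

One might hope that Lipschitz scores make (4) unnecessary on the grid. They do not.

**Proposition 1.** *For each integer $T\ge2$, with schedule (1) and $\mu$ uniform on $\{1,\dots,T\}$, there is a realizable instance with $d=m=C_{\max}=1$, scores that are $3$-Lipschitz at all times, and $\int_0^\infty I_{\hat\pi}(t)\,dt\le1$, for which*

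$$\epsilon_{\rm DGAIL}\le e^{-T^2/2}\qquad\text{and}\qquad \mathbb E_{\rho_{\hat\pi}}[c]-\mathbb E_{\rho_E}[c]\ge\frac1{5T^2}.$$

The proof is in Appendix C.

Read on this grid with uniform constants and without (4), DGAIL Theorem 3 would bound the gap by $O(e^{-T/2})$, which fails for large $T$. Some control of the discretization is therefore necessary for any proof. The example concerns unit spacing in the time of (1), and does not address the much finer schedules used in practice.

## 5 CONCLUSION

The DGAIL guarantee follows from a completed square, the derivative of a log-likelihood ratio, and a square-root expansion. The passage from integrated score discrepancy to imitation gap needs only finite second moments, and has no explicit dependence on the dimension.

## A PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof.* Fix $\pi$, drop it from the notation, and let $e=s_\psi-s_E$. By (2),

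$$\mathcal J_\psi(f)=2\langle f,f^\star+e\rangle-\|f\|^2=D_F-\|f-f^\star\|^2+2\langle f,e\rangle.$$

The middle expression is at most $\|f^\star+e\|^2$, and in the last one $\langle f,e\rangle\ge-B_f\epsilon_{\rm score}$. Taking the supremum over $f$ gives

$$D_F-\epsilon_{\mathcal F}^2-2B_f\epsilon_{\rm score}\ \le\ G_\psi\ \le\ \big(\sqrt{D_F}+\epsilon_{\rm score}\big)^2.$$

The left inequality and (3) prove Theorem 1. The right inequality and (3) give, for each comparator $\pi\in\Pi$,

$$\widetilde G_{\psi,M}(\hat\pi)\le\widetilde G_{\psi,M}(\pi)+\epsilon_{\rm opt}\le\big(\sqrt{D_F(\pi)}+\epsilon_{\rm score}(\pi)\big)^2+\epsilon_{\rm H}+\epsilon_{\rm opt}.$$

Take $\pi=\pi_E$ if it lies in $\Pi$. Otherwise use $(a+b)^2\le2a^2+2b^2$ and take the infimum. Substituting into Theorem 1 proves Corollary 1. ∎

**Remark 1.** A single event can serve all policies in (3), including ones chosen after seeing the probes. Let $S=M^{-1}\sum_j\xi_j\xi_j^\top$, and let $\bar J$ be the Jacobian of $f$ averaged over $(t,X_t)$. The payoff error is $2\operatorname{tr}(\bar J(S-\mathrm{Id}))$, and $\mathbb E\|S-\mathrm{Id}\|_F^2=d(d+1)/M$. The Jacobian assumption of Anonymous (2026) gives $\|\bar J\|_F\le B_J$. Wherever it holds, Markov's inequality allows $\epsilon_{\rm H}=2B_J\sqrt{d(d+1)/(M\delta)}$.

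## B PROOF OF THEOREM 2: THE IMITATION GAP

### B.1 FROM SCORES TO RELATIVE ENTROPY

**Lemma 1.** *Let $p,q$ be distributions on $\mathbb R^d$ with second moments at most $m$. Put $K(t)=\mathrm{KL}(p_t\|q_t)$ and $I(t)=\mathbb E_{p_t}|\nabla\log(p_t/q_t)|^2$. For $0<\tau<T$,*

$$K(\tau)\le\int_\tau^TI(t)\,dt+\frac{2m}{e^{2T}-1}.$$

*Proof.* Take independent $X\sim p$, $Y\sim q$ and $Z\sim\mathcal N(0,\mathrm{Id})$. Jensen's inequality for the convex function $(a,b)\mapsto a\log(a/b)$ gives, for all $t>0$,

$$K(t)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\alpha_tX,\sigma_t^2\mathrm{Id})\,\|\,\mathcal N(\alpha_tY,\sigma_t^2\mathrm{Id})\big)=\frac{\alpha_t^2\,\mathbb E|X-Y|^2}{2\sigma_t^2}\le\frac{2m}{e^{2t}-1}.\tag{6}$$

So $K$ is finite, and it suffices to show that $K(T)-K(\tau)=-\int_\tau^TI(t)\,dt$.

For $\rho\in\{p,q\}$, write $s_\rho=\nabla\log\rho_t$. Differentiating the Gaussian kernel gives $\partial_t\rho_t=\Delta\rho_t+\nabla\cdot(x\rho_t)$, that is,

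$$\partial_t\log\rho_t=\nabla\cdot s_\rho+|s_\rho|^2+x\cdot s_\rho+d.$$

The path $X_t=\alpha_tX+\sigma_tZ$ has velocity $-X_t+Z/\sigma_t$. With $f=s_q-s_p$ and all fields evaluated at $X_t$, the chain rule gives

$$\frac{d}{dt}\log\frac{p_t(X_t)}{q_t(X_t)}=|s_p|^2-|s_q|^2-\nabla\cdot f-\frac{f\cdot Z}{\sigma_t}.\tag{7}$$

Apply (2) first to the Gaussian density of $Z$ with $X$ fixed, and then to $p_t$:

$$\mathbb E[f\cdot Z]/\sigma_t=\mathbb E[\nabla\cdot f]=-\mathbb E[f\cdot s_p].$$

The right side of (7) therefore has mean $\mathbb E[|s_p|^2-|s_q|^2+2f\cdot s_p]=-I(t)$. Integrating (7) over $[\tau,T]$ and taking expectations gives the required identity.

It remains to check the integrability needed for (2) and for Fubini's theorem. Fix $x$, let $R=(x-\alpha_tW)/\sigma_t$ with $W\sim\rho$, and let $\mathbb E_x$ denote expectation reweighted in proportion to $e^{-|R|^2/2}$. Differentiating the kernel gives

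$$\sigma_ts_\rho(x)=-\mathbb E_xR,\qquad \sigma_t^2\,\nabla\cdot s_\rho(x)=\mathbb E_x|R|^2-|\mathbb E_xR|^2-d.$$

The weight is a decreasing function of $|R|^2$, so its covariance with $|R|^2$ is nonpositive. Hence

$$\mathbb E_x|R|^2\le\mathbb E|R|^2\le2(|x|^2+m)/\sigma_t^2.$$

Thus $|s_\rho|^2+|\nabla\cdot s_\rho|\le C(1+|x|^2)$ for all $t\ge\tau$, with $C=C(\tau,m,d)$. Since $\mathbb E|X_t|^2\le m+d$, both uses of (2) are valid, and each term on the right of (7) is bounded in $L^1$ uniformly on $[\tau,T]$. ∎

### B.2 FROM RELATIVE ENTROPY TO COSTS

**Lemma 2.** *For positive probability densities $P,Q$ and measurable $c:\mathbb R^d\to[0,C_{\max}]$,*

$$|\mathbb E_P[c]-\mathbb E_Q[c]|\le2\sqrt{\mathrm{Var}_Q(c)\,\mathrm{KL}(P\|Q)}+C_{\max}\,\mathrm{KL}(P\|Q).$$

*Proof.* Let $w=\sqrt P-\sqrt Q$ and $\varphi=c-\mathbb E_Q[c]$. Then $P-Q=2\sqrt Q\,w+w^2$ and $|\varphi|\le C_{\max}$. By Cauchy–Schwarz,

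$$|\mathbb E_P[c]-\mathbb E_Q[c]|=\Big|2\int\varphi\sqrt Q\,w+\int\varphi\,w^2\Big|\le2\sqrt{\mathrm{Var}_Q(c)}\,\|w\|_2+C_{\max}\|w\|_2^2.$$

Finally, $\|w\|_2^2=2\,\mathbb E_P[1-\sqrt{Q/P}]\le\mathrm{KL}(P\|Q)$, because $1-u\le-\log u$. ∎

### B.3 PROOF OF THEOREM 2

*Proof.* The bound $C_{\max}$ is immediate. For the other bound, put $p=\rho_{\hat\pi}$ and $q=\rho_E$, and work on the event (3). Lemma 1, inequality (4) and Corollary 1 give $\mathrm{KL}(p_\tau\|q_\tau)\le\epsilon_{\rm occ}$ for all $0<\tau<T$. By Lemma 2,

$$|\mathbb E_{p_\tau}[c]-\mathbb E_{q_\tau}[c]|\le2\sqrt{\mathrm{Var}_{q_\tau}(c)\,\epsilon_{\rm occ}}+C_{\max}\,\epsilon_{\rm occ}.$$

If $c:\mathbb R^d\to[0,C_{\max}]$ is continuous, let $\tau\to0$. Since $X_\tau\to X$ in (1), bounded convergence gives (5).

A measurable cost, extended by zero outside $\mathcal S$, is an $L^1(p+q)$ limit of continuous functions with values in $[0,C_{\max}]$. Both means and the variance converge along this approximation, so (5) holds for it too. ∎

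## C PROOF OF PROPOSITION 1: THE TIME GRID

*Proof.* We use the standard fact that Gaussian noise erases fast oscillations. Let $\gamma$ be the standard Gaussian density on $\mathbb R$. Consider a two-step process with initial density $\gamma$ and two actions. The next state has density $\gamma$ under the first action and $\gamma(x)(1+2T^{-2}\sin Tx)$ under the second. Let $\Pi=\{\pi_E,\hat\pi\}$ consist of the two corresponding constant policies. Then

$$\rho_E=\gamma,\qquad \rho_{\hat\pi}(x)=\gamma(x)(1+T^{-2}\sin Tx),$$

and both have second moment $1$.

When $X\sim\gamma$, the law of $X$ given $X_t=x$ is $\mathcal N(\alpha_tx,\sigma_t^2)$. Hence $\rho_{E,t}=\gamma$ and

$$\rho_{\hat\pi,t}(x)=\gamma(x)(1+b\sin\omega x),\qquad b=T^{-2}e^{-T^2\sigma_t^2/2},\quad\omega=Te^{-t}.$$

The scores are $-x$ and $-x+g(x)$, where $g(x)=b\omega\cos(\omega x)/(1+b\sin\omega x)$. Since $b\le1/4$ and $b\omega^2\le1$,

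$$|g'|\le\frac{b\omega^2}{1-b}+\frac{b^2\omega^2}{(1-b)^2}<2,\qquad I_{\hat\pi}(t)\le\frac{b^2\omega^2}{(1-b)^2}\le e^{-2t-T^2\sigma_t^2}.$$

This proves the Lipschitz and integrability claims. It also gives $D_F(\hat\pi)\le e^{-T^2/2}$, because $\sigma_t^2\ge1/2$ for $t\ge1$.

Take $s_\psi=s_E$ and $\mathcal F=\{0\}$. Then $\epsilon_{\rm score}=\epsilon_{\rm H}=\epsilon_{\rm opt}=0$, so $\epsilon_{\rm DGAIL}=\epsilon_{\mathcal F}(\hat\pi)^2=D_F(\hat\pi)$. For the cost $c(x)=(1+\sin Tx)/2$, however,

$$\mathbb E_{\rho_{\hat\pi}}[c]-\mathbb E_{\rho_E}[c]=\frac{\mathbb E_\gamma[\sin^2 Tx]}{2T^2}=\frac{1-e^{-2T^2}}{4T^2}\ge\frac1{5T^2}.\qquad∎$$
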